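# Multilayer perceptrons: A short proof of the bound on the necessary number of hidden units

Claude

*Autonomous unpublished manuscript*

Abstract—**Trenn gave explicit lower bounds for the number of hidden units with which a multilayer perceptron (MLP) can reproduce every Taylor polynomial of a given degree. This paper gives a short, self-contained proof of his theorem, including its exact constants and the distribution of the units to the layers. Grouping the layers into odd and even ones bounds the number of parameters at all depths at once. One application of the inequality $uv\le(u+v)^2/4$ then yields both cases of the theorem.**

Index Terms—**multilayer perceptron, approximation order, necessary number of hidden units**

## I. Introduction

When an MLP models a system near an operating point, it is natural to require that its derivatives at that point agree with those of the system up to some order $N$. Trenn [1, Thm. 13] gave a lower bound for the number of hidden units needed to do this for every sufficiently smooth system. The bound has two cases, which correspond to one and to two hidden layers. It rests on two questions:

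- How many parameters does approximation order $N$ require?
- How many parameters can $n$ hidden units carry?

The theorem and this division of the problem are due to Trenn. He answers the first question with Sard's theorem and the Baire category theorem. For the second he maximizes the number of parameters separately for one, two and three hidden layers, keeps track of a parity correction, compares the maxima, and treats greater depths by analogy. No other proof of the theorem is known to the present author.

Two related results should be mentioned. Madden [2, Thm. 3.1] follows the same two steps for the interpolation of data, using Sard's theorem, Young's inequality and a convex maximization. For $D$ scalar conditions, with depth and input dimension fixed, his bound has leading term $\sqrt{2D}$, whereas Trenn's has $2\sqrt D$. Baldi and Vershynin [3] show that shallow architectures approximately maximize the capacity of threshold networks with a given number of units. Neither result gives the exact bound considered here.

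In the present proof a single chain of inequalities replaces the separate maximizations and their comparison. Two classical devices are used, and no novelty is claimed for them. One is the covering argument for the elementary case of Sard's theorem (compare [4, Ch. 6]). The other is the splitting of a sum of consecutive products according to odd and even indices, which amounts to the edge bound for bipartite graphs. The contribution is their use in (7) and (8) below, where nothing is lost in the constants and both cases follow together. No result of [1]–[4] is assumed.

Sections II and III fix the definitions, and Section IV states the results. All proofs are in the Appendix.

As for notation, $K=[-1,1]^{n_0}$ is the input space. For a multi-index $\alpha$ of $n_0$ nonnegative integers, $|\alpha|$, $\alpha!$, $\mathbf x^\alpha$ and $\partial^\alpha$ have their usual meanings, and $\partial^\alpha$ always acts on the input $\mathbf x$.

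## II. The multilayer perceptron (MLP)

The model is that of [1], written with matrices.

*Definition 1 (MLP and MLP function):* An MLP has $n_0\ge1$ inputs, $h\ge1$ hidden layers with $n_1,\dots,n_h\ge1$ units, and an activation function $\sigma:\mathbb R\to\mathbb R$, which acts on vectors componentwise. It computes
$$f_{\mathbf P}(\mathbf x)=\mathbf w\cdot\mathbf z^h,\qquad \mathbf z^0=\mathbf x,\qquad \mathbf z^i=\sigma(W^i\mathbf z^{i-1}+\boldsymbol\theta^i)\quad(1\le i\le h).$$
The parameter vector $\mathbf P$ consists of the entries of $W^i\in\mathbb R^{n_i\times n_{i-1}}$, $\boldsymbol\theta^i\in\mathbb R^{n_i}$ and $\mathbf w\in\mathbb R^{n_h}$.

The number of hidden units is $n=n_1+\dots+n_h$, and the number of parameters is
$$p=n+n_h+\sum_{i=1}^h n_{i-1}n_i. \tag{1}$$
In particular, $p=(n_0+2)n$ if $h=1$.

## III. Approximation order

*Definition 2 (Approximation order):* An MLP *achieves approximation order $N$* if for every $f\in\mathcal C^N(K\to\mathbb R)$ there is a $\mathbf P\in\mathbb R^p$ such that
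$$\partial^\alpha f_{\mathbf P}(0)=\partial^\alpha f(0)\quad\text{for all }|\alpha|\le N.$$

The number of these equations is
$$D=\binom{N+n_0}{n_0},$$
because the tuples $(\alpha_1,\dots,\alpha_{n_0},N-|\alpha|)$ correspond to the arrangements of $N$ stars and $n_0$ bars in a row.

## IV. Number of necessary hidden units

The first question of the Introduction has the expected answer.

*Lemma 3 (Parameters required):* If an MLP with $\sigma\in\mathcal C^{N+1}(\mathbb R\to\mathbb R)$ achieves approximation order $N$, then $p\ge D$.

For the second question put
$$t=n_0+1+2\sqrt{n_0},\qquad Q(s)=2s+\frac{(s+n_0-1)^2}{4}.$$
Expanding the squares gives
$$Q(s)=\frac{(s+n_0+3)^2}{4}-2(n_0+1)=(n_0+2)s+\frac{(s-n_0-1)^2}{4}-n_0. \tag{2}$$
By the first form, $Q$ is increasing for $s\ge0$. By the second,
$$(n_0+2)s\le Q(s)\ \text{ for } s\ge t,\quad\text{with equality at } s=t. \tag{3}$$

*Proposition 4 (Parameters available):* Every MLP with $n$ hidden units satisfies
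$$p\le(n_0+2)n\ \text{ if } n\le t,\qquad p\le Q(n)\ \text{ if } n\ge t.$$

These two statements give [1, Thm. 13].

*Theorem 5 (Main result):* Consider an MLP with $n_0$ inputs, $n$ hidden units in any number of layers, and a smooth activation function ($\mathcal C^{N+1}$ suffices). Suppose that it achieves approximation order $N$. If
$$\binom{N+n_0}{n_0}\le(n_0+2)(n_0+1+2\sqrt{n_0}),$$
then
$$\boxed{n\ge\frac{\binom{N+n_0}{n_0}}{n_0+2}} \tag{4}$$
and otherwise
$$\boxed{n\ge2\sqrt{\binom{N+n_0}{n_0}+2(n_0+1)}-n_0-3.} \tag{5}$$

Moreover, for every positive integer $n$ satisfying the applicable bound, the necessary number of parameters, $p\ge D$, is reached with $n$ hidden units. In the first case it is reached with one hidden layer. In the second case it is reached with two hidden layers of sizes
$$n_1=\left\lceil\frac{n+n_0-1}{2}\right\rceil,\qquad n_2=n-n_1=\left\lfloor\frac{n-n_0+1}{2}\right\rfloor. \tag{6}$$

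As in [1], the last part concerns the number of parameters. It does not assert that these networks achieve order $N$.

*Remark 6 (Origin of the constants):* Let $h\ge2$. Set aside the $n$ biases, and delete the output unit and one input unit, which together carry at most $n$ weights. The remaining weights are the edges of a bipartite graph on $n+n_0-1$ vertices. This explains the two terms of $Q(n)$. The sizes (6) make the two sides of the graph as equal as possible.

*Remark 7 (Further consequences):*

1) For $h=1$, Lemma 3 gives (4) with no restriction on $D$. This is [1, Thm. 12].
2) The proof of Lemma 3 shows that an MLP with $p<D$ reaches only a null set of Taylor polynomials. Only finitely many architectures violate the applicable bound, and each of them has $p<D$. For fixed $\sigma$ the bounds therefore persist when the architecture may depend on the target, and they apply to almost every polynomial target of degree at most $N$.

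## V. Conclusions

Trenn's theorem follows from a covering by cubes and one inequality between a product and a square. All depths $h\ge2$ are treated together, and the linear bound for small networks comes from the same estimate as the quadratic bound for large ones. The lower bounds need no integer optimization, and rounding enters only in checking the layer sizes (6). The number of hidden units that is sufficient for a given approximation order is a separate question, which is not addressed here.

## Appendix

### Proof of Lemma 3

Define $G:\mathbb R^p\to\mathbb R^D$ by $G(\mathbf P)=\big(\partial^\alpha f_{\mathbf P}(0)\big)_{|\alpha|\le N}$. The map $(\mathbf P,\mathbf x)\mapsto f_{\mathbf P}(\mathbf x)$ is composed of polynomials and $\sigma$, so it is $\mathcal C^{N+1}$ and $G$ is $\mathcal C^1$. The targets $f(\mathbf x)=\sum_{|\alpha|\le N}y_\alpha\mathbf x^\alpha/\alpha!$, with $\mathbf y\in\mathbb R^D$, show that $G$ is surjective.

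Suppose that $p<D$. On a closed unit cube, $G$ has a Lipschitz constant $L$ for the maximum norms. Cut this cube into $k^p$ cubes of side $1/k$. Each is mapped into a cube of side $L/k$, so the image of the unit cube has measure at most $k^p(L/k)^D$, which tends to $0$ as $k\to\infty$. Countably many unit cubes cover $\mathbb R^p$. Hence $G(\mathbb R^p)$ is a null set, contradicting surjectivity. $\boxed{\text{qed}}$

### Proof of Proposition 4

If $h=1$, then $p=(n_0+2)n$ and the claim follows from (3).

Let $h\ge2$. Let $a$ and $b$ be the total numbers of units in the odd-numbered and the even-numbered hidden layers. Then $a+b=n$, $b\ge1$, $n_1\le a$ and $n_1+n_h\le n$. The products $n_{i-1}n_i$ with $2\le i\le h$ are distinct terms in the expansion of $ab=(n_1+n_3+\cdots)(n_2+n_4+\cdots)$. Thus (1) gives
$$\begin{aligned}p&=n+(n_1+n_h)+(n_0-1)n_1+\sum_{i=2}^h n_{i-1}n_i\\&\le 2n+a(b+n_0-1),\end{aligned} \tag{7}$$
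with equality if $h=2$.

Put $s=\max\{n,t\}$. Since $s-n\ge0$ and $b+n_0-1\ge n_0$, it follows that
$$p+(n_0+2)(s-n)\ \le\ 2s+(a+s-n)(b+n_0-1)\ \le\ Q(s). \tag{8}$$
The last step is $uv\le(u+v)^2/4$ for two factors with sum $s+n_0-1$.

If $n\ge t$, then $s=n$ and (8) reads $p\le Q(n)$. If $n\le t$, then $s=t$ and $Q(s)=(n_0+2)s$ by (3), so (8) reads $p\le(n_0+2)n$. $\boxed{\text{qed}}$

### Proof of Theorem 5

By Lemma 3, $D\le p$.

*First case: $D\le(n_0+2)t$.* If $n>t$, then (4) is immediate. If $n\le t$, then $D\le p\le(n_0+2)n$ by Proposition 4, which is (4). For any $n$ satisfying (4), one hidden layer has $(n_0+2)n\ge D$ parameters.

*Second case: $D>(n_0+2)t$.* Now $p>(n_0+2)t$, so Proposition 4 excludes $n\le t$ and gives $D\le Q(n)$. By the first form in (2), this inequality is equivalent to (5).

Finally, let $n$ be any positive integer satisfying (5) in this case. Then $Q(n)\ge D>Q(t)$, so $n>t>n_0+1$, and both sizes in (6) are positive. The numbers $n_1$ and $n_2+n_0-1$ are the ceiling and the floor of $(n+n_0-1)/2$. By the equality in (7), the network (6) has
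$$p=2n+n_1(n_2+n_0-1)\ge Q(n)-\tfrac14\ge D-\tfrac14$$
parameters. Since $p$ and $D$ are integers, $p\ge D$. $\boxed{\text{qed}}$
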